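\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Tail Spectra Decide the Universality of Quantum Neural Networks with Bounded Width, a Fixed Encoding and a Fixed Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency spectrum of a Quantum Neural Network (QNN) does not change when qubits are traded for layers. We determine when universal approximation is possible once the number of qubits is bounded. Fix any infinite sequence of Hamiltonian data encoding layers on $R_0$ qubits, with commuting generators inside each layer. Allow idle qubits and arbitrary trainable unitaries, measure $Z$ on one qubit, and take as targets all continuous functions with values in $[-1,1]$. The answer is governed by the \emph{tail group} $\Gamma$, which consists of the frequencies that remain in the closure of the spectrum whenever finitely many layers are deleted. For locally uniform approximation on $\R^N$, a bounded number of qubits suffices if and only if $\Gamma=\R^N$, and then one idle qubit is enough. For integer frequencies and periodic targets, it suffices if and only if $\Gamma$ has finite index $q$ in $\Z^N$ and the sums of eigenvalues meet all its cosets. The least number of qubits then lies between $\log_2 q$ and $\lceil\log_2q\rceil+R_0+1$. The lower bounds come from an uncertainty principle for sums of products of trigonometric polynomials and functions with sparse spectrum. We also show that an integer encoding whose spectrum has maximal size at every depth is not universal on any fixed number of qubits, even with arbitrary observables.
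\end{abstract}

\section{Introduction}

Much of Quantum Machine Learning is concerned with models in which a parameterised circuit receives a classical input many times \cite{reupload,GVT,SSM}. Such a \textbf{Quantum Neural Network (QNN)} computes
\begin{align}\label{eq:qnn}
f(x)=\langle\psi(x)|M|\psi(x)\rangle,\qquad
\psi(x)=W^{(L+1)}S_L(x)W^{(L)}\cdots S_1(x)W^{(1)}|0\rangle .
\end{align}
Here $M$ is an observable and the $W^{(l)}$ are trainable unitaries on $R$ qubits. For a univariate input, the data encoding layers are $S_l(x)=e^{-ixH_l}$ with Hermitian \textbf{generators} $H_l$. We call $R$ the \textbf{width} and $L$ the \textbf{depth}. The function $f$ is a finite Fourier series. Its \textbf{frequency spectrum} is the Minkowski sum
\begin{align}
\Omega=\sum_{l=1}^L\Delta\sigma(H_l),
\end{align}
where $\Delta\sigma(H_l)$ is the set of differences of eigenvalues of $H_l$ \cite{SSM,HT}.

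Holzer and Turkalj \cite{HT} showed that $\Omega$ is invariant when the sub-generators are redistributed among qubits and layers at constant area $RL$, and they constructed encodings for which $\Omega$ is maximal. The reason for wanting a large spectrum is the universality theorem of Schuld, Sweke and Meyer \cite{SSM}: if the spectra eventually contain every finite set of integers, then single-layer models approximate every square integrable periodic function. That theorem lets the width grow and lets the observable depend on the target. On a given device the width is bounded and the measurement is usually fixed. Spectral invariance suggests that additional layers might replace the missing qubits, but, as stressed in \cite{HT}, it gives no control over the Fourier coefficients. This leaves a basic question.
\begin{quote}
For which sequences $H_1,H_2,\ldots$ can QNNs of bounded width with the observable $Z\otimes\Id$ approximate every continuous function with values in $[-1,1]$?
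\end{quote}
In this work we answer the question for all sequences, both on $\R^N$ and on the torus.

\subsection{Related Work and Our Contribution}

The positive results on narrow QNNs that we know concern trainable frequencies or the repetition of a fixed gate. One qubit is universal if the frequencies are trainable \cite{onequbit}. It is also universal for univariate periodic functions if the same Pauli rotation is repeated, which is called Hamming encoding \cite{Yu}. P\'erez-Salinas et al.\ \cite{minimal} extended this to multivariate functions on a cube, and Liu and Pira \cite{LP} bounded the depth needed to replace trainable frequencies by a repeated one.

Layer-dependent generators give exponentially larger spectra. Examples are the binary and ternary encodings \cite{Shin,PS,Kord} and the Golomb and turnpike encodings \cite{PS,Kord,HT}. Kordzanganeh et al.\ \cite{Kord} observed that an exponential encoding on one qubit strongly constrains the Fourier coefficients, and Shin et al.\ \cite{ShinTN} described such constraints through matrix product states. The effect of the shape on training is studied in \cite{HT,Czuba,Poppel}. We are not aware of an earlier necessary and sufficient condition on the generators for universality at bounded width. Counting parameters does not provide one, because the depth is unlimited and layers of very high frequency can combine to low frequencies.

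Our condition is expressed in the language of Minkowski sums. Let $\Omega_m$ be the set of all frequencies generated by the layers after the $m$-th, and put
\begin{align}
\Gamma:=\bigcap_{m\ge0}\overline{\Omega_m}.
\end{align}
This set is a group, which we call the \textbf{tail group}. Throughout, the sequence of encoding layers is fixed in advance and acts on $R_0$ qubits. The generators within one layer commute, further qubits may be idle during the encoding, and the trainable unitaries are arbitrary. In this setting we prove the following.
\begin{itemize}
\item[(1)] On $\R^N$, with uniform approximation on all compact sets, some bounded width is universal if and only if $\Gamma=\R^N$. In that case $R_0+1$ qubits suffice (Theorem~\ref{thm:real}).
\item[(2)] On the torus, with integer frequencies, some bounded width is universal if and only if $\Gamma$ has finite index $q$ and the sums of eigenvalues meet all cosets of $\Gamma$. The least universal width then satisfies
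\[
\log_2q\le R_{\min}\le\lceil\log_2q\rceil+R_0+1
\]
(Theorem~\ref{thm:torus}).
\item[(3)] An integer encoding whose spectrum has maximal size at every depth fails at every fixed width, even if the observable is arbitrary. For suitable targets the relative $L^2$ error is arbitrarily close to $1$. The same holds for the binary, ternary, Golomb and turnpike encodings in any fixed order (Theorem~\ref{thm:maximal}).
\end{itemize}

The criteria in (1) and (2) do not depend on the chosen arrangement of the sub-generators. In this sense the invariance of \cite{HT} extends from the spectrum to universality. Spectral maximality, on the other hand, excludes universality at bounded width. The criteria can separate encodings of nearly identical growth: with Pauli generators, the weights $2,3,5,9,17,\ldots$ are universal on two qubits, whereas $1,2,4,8,16,\ldots$ are not universal on any fixed number of qubits. Table~\ref{tab:overview} lists further cases.

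\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Weights $\beta_l$ & Domain & $\Gamma$ & $R_{\min}$\\
\midrule
$1$ (Hamming) & $\T$ & $\Z$ & $1$, by \cite{Yu}\\
$2^{l-1}$ (binary), $3^{l-1}$ (ternary) & $\T$ & $\{0\}$ & $\infty$\\
$2^l-1$ & $\T$ & $\{0\}$ & $\infty$\\
$2^{l-1}+1$ & $\T$ & $\Z$ & $\le2$\\
$q-1$ ones, then $q,q,q,\ldots$ & $\T$ & $q\Z$ & $\lceil\log_2q\rceil$ to $\lceil\log_2q\rceil+2$\\
$l^s$, $s\in\N$ & $\T$ & $\Z$ & $\le2$\\
$l^s$, $s\ge-1$, $s\notin\N_0$ & $\R$ & $\R$ & $\le2$\\
$l^s$, $s<-1$ & $\R$ & $\{0\}$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Tail group and least universal width for the generators $H_l=\beta_lZ/2$ and the observable $Z\otimes\Id$. The entry $\infty$ means that no fixed width is universal.}
\label{tab:overview}
\end{table}

When $\Gamma$ contains all frequencies, sufficiency is close to \cite{onequbit,minimal}, since blocks of layers then imitate trainable frequencies. The main work is the necessity for arbitrary sequences, whose tails need not have any periodicity. For this we prove an uncertainty principle (Theorem~\ref{thm:uncertainty}) in the spirit of Ingham's inequality for separated frequencies \cite{Ingham}.

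\subsection{Structure of the Paper}

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:tail} defines the tail group and states the two criteria. We prove their sufficiency in Section~\ref{sec:upper} and their necessity in Section~\ref{sec:lower}. Section~\ref{sec:observables} treats arbitrary observables and maximal spectra, and Section~\ref{sec:examples} verifies Table~\ref{tab:overview}. The analytic proofs are collected in the appendices.

\section{Notations}\label{sec:notation}

The Pauli matrices are $X,Y,Z$, and $\T:=\R/2\pi\Z$. The \textbf{domain} $\cX$ is $\R^N$ or $\T^N$. Its group of frequencies $\hX$ is $\R^N$ or $\Z^N$, respectively. We use Lebesgue measure on $\R^N$, normalized Lebesgue measure on $\T^N$ and counting measure on $\Z^N$, and we write
\[
\hat u(\xi):=\int_{\cX}u(x)e^{-i\xi\cdot x}\,dx .
\]
The cube $[-\delta,\delta]^N\subseteq\cX$ is denoted by $E_\delta$, and the open ball of radius $\rho$ around $0$ in $\hX$ by $B_\rho$. Sums and differences of sets are Minkowski sums and differences, and $\Delta A:=A-A$.

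For $Q\subseteq\hX$, let $\cT(Q)$ be the space of finite linear combinations of the functions $e^{is\cdot x}$ with $s\in Q$. Such a function is \textbf{normalized} if its coefficient vector has Euclidean norm one. For measurable $\Sigma\subseteq\hX$, let $L^2_\Sigma$ be the space of all $v\in L^2(\cX)$ with $\hat v=0$ almost everywhere outside $\Sigma$.

\begin{definition}[Sparse Sets]
A measurable set $\Sigma\subseteq\hX$ is \textbf{$J$-sparse} if there are $t_1,\ldots,t_J\in\hX$ such that the translates $\Sigma+t_1,\ldots,\Sigma+t_J$ are pairwise disjoint.
\end{definition}

\section{Quantum Neural Networks and Tail Spectra}\label{sec:tail}

\begin{definition}[Encoding]
An \textbf{encoding} on $R_0$ qubits is an infinite sequence
\[
S_l(x)=\exp\Big(-i\sum_{n=1}^Nx_nH_{l,n}\Big),\qquad l=1,2,\ldots,
\]
where, for each $l$, the matrices $H_{l,1},\ldots,H_{l,N}$ are commuting Hermitian operators on $R_0$ qubits. We write $\sigma_l\subseteq\R^N$ for their set of joint eigenvalues. If $\cX=\T^N$, we require $\Delta\sigma_l\subseteq\Z^N$.
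\end{definition}

This includes univariate models with arbitrary generators, the parallel ansatz of \cite{HT}, and circuits that upload the variables cyclically. Translating $\sigma_l$ only changes a global phase. We therefore assume from now on that $0\in\sigma_l\subseteq\hX$.

\begin{definition}[Universality at Bounded Width]\label{def:universal}
A \textbf{QNN of width} $R\ge R_0$ is a function of the form \eqref{eq:qnn} with any depth $L$ and any unitaries $W^{(l)}$ on $R$ qubits, where the $S_l$ act on the first $R_0$ qubits. The encoding is \textbf{universal at width $R$} if every continuous $g:\cX\to[-1,1]$ is a limit, uniformly on compact sets, of such QNNs with $M=Z\otimes\Id$. We denote the least such width by $R_{\min}\in\N\cup\{\infty\}$.
\end{definition}

\begin{definition}[Tail Spectra and Tail Group]
For $0\le m\le L$ put
\[
\Lambda_{m,L}:=\sum_{l=m+1}^L\sigma_l,\qquad
\Omega_{m,L}:=\Delta\Lambda_{m,L},\qquad
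\Lambda_m:=\bigcup_{L\ge m}\Lambda_{m,L},\qquad
\Omega_m:=\Delta\Lambda_m .
\]
We call $\Omega_m$ the $m$-th \textbf{tail spectrum} and $\Gamma:=\bigcap_m\overline{\Omega_m}$ the \textbf{tail group}. Its index in $\hX$ is denoted by $q\in\N\cup\{\infty\}$.
\end{definition}

Since $0\in\sigma_l$, the sets $\Lambda_{m,L}$ increase with $L$, and the sets $\Lambda_m$ and $\Omega_m$ decrease with $m$. The set $\Omega_{0,L}$ is the usual frequency spectrum at depth $L$.

\begin{lemma}[Properties of the Tail Group]\label{lem:group}
\leavevmode
\begin{itemize}
\item[(a)] $\Gamma$ is a closed subgroup of $\hX$, and $\overline{\Omega_m}+\Gamma=\overline{\Omega_m}$ for all $m$.
\item[(b)] $\Gamma$ does not change if finitely many layers are altered, if the layers are permuted, or if their tensor factors are regrouped into new layers.
\item[(c)] Let $J\le q$ be a positive integer. For every sufficiently large $m$ there is $\rho>0$ such that $-\Lambda_m+B_\rho$ is $J$-sparse.
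\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\omega\in\Omega_{m,L}$ and $\gamma\in\Gamma\subseteq\overline{\Omega_L}$. Since $\Omega_{m,L}+\Omega_L=\Omega_m$, we have $\omega+\gamma\in\overline{\Omega_m}$. Taking closures gives $\overline{\Omega_m}+\Gamma\subseteq\overline{\Omega_m}$, and hence $\Gamma+\Gamma\subseteq\Gamma$. Moreover, $\Gamma$ is closed, symmetric and contains $0$.

(b) The spectrum of a tensor product is the Minkowski sum of the spectra of the factors. After any of these operations, each old tail spectrum therefore contains a new one, and conversely.

(c) Choose $t_1,\ldots,t_J$ in different cosets of $\Gamma$. For large $m$, none of the differences $t_i-t_j$ with $i\ne j$ lies in $\overline{\Omega_m}$. Choose $2\rho$ smaller than their distance from $\Omega_m=\Delta\Lambda_m$.
\end{proof}

We can now state the main results.

\begin{theorem}[Universality on $\R^N$]\label{thm:real}
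Let $\cX=\R^N$. An encoding on $R_0$ qubits is universal at some width if and only if every tail spectrum is dense in $\R^N$, that is, $\Gamma=\R^N$. In this case $R_{\min}\le R_0+1$.
\end{theorem}

\begin{theorem}[Universality on the Torus]\label{thm:torus}
Let $\cX=\T^N$. An encoding on $R_0$ qubits is universal at some width if and only if
\begin{itemize}
\item[(i)] the index $q$ of $\Gamma$ in $\Z^N$ is finite, and
\item[(ii)] for some $m$, the set $\sigma_1+\cdots+\sigma_m$ meets every coset of $\Gamma$.
\end{itemize}
In this case
\[
\log_2q\le R_{\min}\le\lceil\log_2q\rceil+R_0+1 .
\]
\end{theorem}

The proofs show that both theorems remain true if Definition~\ref{def:universal} is relaxed to $L^2$ convergence on compact sets and to target-dependent observables with $\norm M\le1$.

\section{Circuits Generated by the Tail Group}\label{sec:upper}

We call the $R-R_0$ idle qubits the \textbf{register}. The first step is the usual phase kickback.

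\begin{lemma}[Phase Kickback]\label{lem:kickback}
Assign a point $\lambda_j\in\Lambda_{m,L}$ to every basis vector $|j\rangle$ of the register. With suitable trainable unitaries, the layers $m+1,\ldots,L$ act as
\[
|0\rangle|j\rangle\longmapsto e^{-i\lambda_j\cdot x}|0\rangle|j\rangle .
\]
\end{lemma}

\begin{proof}
Write $\lambda_j=\sum_l\lambda_{j,l}$ with $\lambda_{j,l}\in\sigma_l$. Before layer $l$, controlled on $j$, rotate $|0\rangle$ to a joint eigenvector for $\lambda_{j,l}$. Undo the rotation after the layer.
\end{proof}

Let $U$ be a continuous function from $\cX$ to the unitaries of the register. We call $U$ \textbf{available} if the following holds for every $m$, every compact $K$ and every $\eps>0$. Some block of layers $m+1,\ldots,L$, with suitable trainable unitaries, acts as
\[
|0\rangle\otimes v\longmapsto e^{i\vartheta(x)}|0\rangle\otimes\tilde U(x)v,
\]
where $\vartheta$ is real, $\tilde U$ is unitary, and $\norm{\tilde U-U}\le\eps$ on $K$. Constant unitaries and locally uniform limits of available functions are available. So are products, because one block can be started where the previous one ends.

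\begin{lemma}[Available Rotations]\label{lem:available}
Write the register as $\C^D\otimes\C^2$. Let $A:\cX\to\C^{D\times D}$ be a locally uniform limit of Hermitian matrix functions with entries in $\cT(\Gamma)$. Then $\exp(iA(x)\otimes X)$ is available.
\end{lemma}

\begin{proof}
Let $\gamma\in\Gamma$, $c\in\R$ and $\theta(x):=\gamma\cdot x+c$. For each $m$ there are $L$ and $\lambda,\lambda'\in\Lambda_{m,L}$ with $\lambda-\lambda'$ as close to $\gamma$ as we wish. By Lemma~\ref{lem:kickback}, the rotations $\Id\otimes e^{\pm i\theta Z/2}$ are available.

Let $\mathfrak g$ be the set of continuous Hermitian functions $G$ such that $e^{itG}$ is available for all $t\in\R$. It is closed under locally uniform limits. It is also a real vector space, because the Lie product formula converges uniformly for bounded generators. Let $A_0$ be a constant Hermitian matrix. Conjugating $e^{itA_0\otimes X}$ with the two rotations above gives
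\[
A_0\otimes(\cos\theta\,X\pm\sin\theta\,Y)\in\mathfrak g .
\]
Hence $\cos(\gamma\cdot x+c)\,A_0\otimes X\in\mathfrak g$. Every Hermitian function with entries in $\cT(\Gamma)$ is a finite sum of terms $\cos(\gamma\cdot x+c)A_0$, and so $A\otimes X\in\mathfrak g$.
\end{proof}

\begin{proof}[Proof of sufficiency and the upper bounds in Theorems~\ref{thm:real} and~\ref{thm:torus}]
Let $g:\cX\to[-1,1]$ be continuous and put $h:=\frac12\arccos g$.

If $\Gamma=\hX$, then $h$ is a locally uniform limit of real functions in $\cT(\Gamma)$ by the Stone--Weierstrass theorem. Lemma~\ref{lem:available} with $D=1$ shows that $e^{ihX}$ is available on a register of one qubit. The expectation of $Z$ in the state $e^{ih(x)X}|0\rangle$ is $\cos2h(x)=g(x)$. The last trainable unitary swaps this qubit into the measured position.

Now let $\cX=\T^N$ and assume (i) and (ii). Choose representatives $\lambda_1,\ldots,\lambda_q\in\Lambda_{0,m}$ of the cosets of $\Gamma$. By Lemma~\ref{lem:kickback}, the first $m$ layers can prepare
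\[
\phi(x):=q^{-1/2}\sum_{j=1}^qe^{-i\lambda_j\cdot x}|j\rangle
\]
on $\lceil\log_2q\rceil$ qubits of the register. The group
\[
\Gamma^\perp:=\{t\in\T^N\mid e^{i\gamma\cdot t}=1\text{ for all }\gamma\in\Gamma\}
\]
has order $q$, and its characters are the maps $t\mapsto e^{-i\lambda_j\cdot t}$. For every $x$, the vectors $\phi(x+t)$ with $t\in\Gamma^\perp$ are therefore orthonormal. Define
\[
A(x):=\sum_{t\in\Gamma^\perp}h(x+t)\,\phi(x+t)\phi(x+t)^\dagger .
\]
Then $A(x)\phi(x)=h(x)\phi(x)$. The function $A$ is continuous, Hermitian and invariant under $\Gamma^\perp$. Its Fej\'er means thus have entries in $\cT(\Gamma)$ and converge to $A$ uniformly. By Lemma~\ref{lem:available}, the layers after the $m$-th can approximate, up to a phase, the map
\[
\phi(x)\otimes|0\rangle\longmapsto e^{iA(x)\otimes X}\big(\phi(x)\otimes|0\rangle\big)=\phi(x)\otimes e^{ih(x)X}|0\rangle .
\]
Measuring the last qubit again gives $g$. The width used is $R_0+\lceil\log_2q\rceil+1$.
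\end{proof}

\section{Lower Bounds on the Width}\label{sec:lower}

Cut a QNN of dimension $d=2^R$ after layer $m$. Expanding each $S_l$ in its eigenprojections gives
\begin{align}\label{eq:cut}
\psi(x)=V(x)\phi(x),
\end{align}
where the $d$ entries of $\phi$ lie in $\cT(-\Lambda_{0,m})$ and the entries of the unitary $V$ lie in $\cT(-\Lambda_m)$. If $L\le m$, take $V=\Id$. The set $\Lambda_{0,m}$ is finite and independent of the depth, and $\Lambda_m$ is sparse by Lemma~\ref{lem:group}(c). The next theorem says that functions of this form cannot concentrate on a small cube. It is proved in Appendix~\ref{app:uncertainty}.

\begin{theorem}[Uncertainty Principle]\label{thm:uncertainty}
Let $Q\subseteq\hX$ be finite and let $\Sigma\subseteq\hX$ be $(d+1)$-sparse. Put $E:=E_\delta$. Here $\delta>0$ is arbitrary if $\cX=\R^N$, and sufficiently small in terms of $Q,\Sigma,d$ if $\cX=\T^N$. Consider functions
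\[
\eta_k=\sum_{a=1}^d\phi_{k,a}\,v_{k,a},\qquad k=1,2,\ldots,
\]
where $\phi_{k,a}\in\cT(Q)$ and the $v_{k,a}:\cX\to\C^{D_k}$ have components in $L^2_\Sigma$. If the $\eta_k$ are uniformly bounded and $\norm{\eta_k}_{L^2(\cX\setminus E)}\to0$, then $\norm{\eta_k}_{L^2(E)}\to0$.
\end{theorem}

The set $Q+\Sigma$ may be all of $\hX$, as it is for the binary encoding up to translation of finite pieces. The spectrum of $\eta_k$ alone then imposes no restriction. What matters is that the number $d$ of products is smaller than the number of disjoint translates of $\Sigma$.

\begin{theorem}[Narrow QNNs Cannot Localize]\label{thm:localize}
Let $d=2^R<q$. Let $\delta>0$ be arbitrary if $\cX=\R^N$, and sufficiently small in terms of $d$ and the encoding if $\cX=\T^N$. Suppose that QNNs $f_k$ of width $R$, with observables $\norm{M_k}\le1$, converge to $g$ in $L^2$ on every compact set. If $g=1$ outside $E_\delta$, then $g=1$ almost everywhere.
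\end{theorem}

\begin{proof}
By Lemma~\ref{lem:group}(c), choose $m$ and $\rho$ such that $\Sigma:=-\Lambda_m+B_\rho$ is $(d+1)$-sparse, and put $Q:=-\Lambda_{0,m}$. Fix $\chi\in L^2_{B_\rho}$ with $|\chi|\le1$ and $\chi\ne0$ almost everywhere. On the torus take $\chi=1$. On $\R^N$ take $\chi(x)=\prod_n\sin(cx_n)/(cx_n)$ with $0<c<\rho/\sqrt N$.

Let $\psi_k=V_k\phi_k$ be the state of $f_k$ as in \eqref{eq:cut}, and set
\[
P_k:=\Big(\frac{\Id-M_k}{2}\Big)^{1/2},\qquad
\eta_k:=\chi P_k\psi_k=\sum_{a=1}^d\phi_{k,a}\cdot\chi P_kV_k|a\rangle .
\]
The components of $\chi P_kV_k|a\rangle$ lie in $L^2_\Sigma$, and
\[
\norm{\eta_k(x)}^2=|\chi(x)|^2\,\frac{1-f_k(x)}2\le1 .
\]
Since $|\chi|^2$ is integrable and $|f_k|\le1$, these functions converge to $|\chi|^2(1-g)/2$ in $L^1(\cX)$. The limit vanishes outside $E_\delta$. By Theorem~\ref{thm:uncertainty}, it also vanishes almost everywhere on $E_\delta$.
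\end{proof}

\begin{proof}[Proof of necessity and the lower bound in Theorems~\ref{thm:real} and~\ref{thm:torus}]
For every $\delta>0$ there is a nonconstant continuous $g:\cX\to[-1,1]$ that equals $1$ outside $E_\delta$. By Theorem~\ref{thm:localize}, universality at width $R$ therefore implies $q\le2^R$. The group $\R^N$ is divisible and has no proper subgroup of finite index. This finishes the proof of Theorem~\ref{thm:real}. It also proves (i) and the lower bound in Theorem~\ref{thm:torus}.

Suppose that (i) holds and (ii) fails. Then $\Lambda_0$ misses some coset $\nu+\Gamma$. Every state $\psi$ has entries in $\cT(-\Lambda_0)$, so orthogonality of characters gives
\[
\sum_{t\in\Gamma^\perp}e^{i\nu\cdot t}\psi(x+t)=0 .
\]
Applying $(\Id-M)^{1/2}$ and the triangle inequality yields
\[
\sqrt{1-f(x)}\le\sum_{t\in\Gamma^\perp\setminus\{0\}}\sqrt{1-f(x+t)} .
\]
This inequality holds almost everywhere for every $L^2$ limit $g$ of QNNs. It is violated if $1-g$ is a nonzero bump with sufficiently small support.
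\end{proof}

On $\R^N$ we have thus obtained a dichotomy for observables of norm at most one. Either $R_0+1$ qubits approximate every continuous target with values in $[-1,1]$, or no fixed number of qubits approximates any nonconstant continuous target that equals $1$ outside a bounded set.

The proof of Theorem~\ref{thm:localize} uses the width at one cut only. In fact, it bounds the quantum memory at that cut, and classical memory cannot replace it. The proof of the following extension is in Appendix~\ref{app:further}.

\begin{theorem}[A Single Bottleneck]\label{thm:bottleneck}
Let $d<q$ be a positive integer and fix a sufficiently large $m$. Consider circuits of arbitrary finite width, with arbitrary $x$-independent channels in place of the trainable unitaries and with $\norm M\le1$. Suppose that the first $m$ layers pass only a $d$-dimensional quantum system and a classical message of arbitrary finite length to the rest of the circuit. Then the conclusion of Theorem~\ref{thm:localize} holds for these circuits, where on the torus $\delta$ may also depend on $m$.
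\end{theorem}

\section{Arbitrary Observables and Maximal Frequency Spectra}\label{sec:observables}

The targets in Section~\ref{sec:lower} reach the boundary of the range of the observable. We next give an obstruction that survives a rescaling of the output. It concerns the \textbf{doubled encoding} $S_1,S_1^\dagger,S_2,S_2^\dagger,\ldots$, whose eigenvalue sums after $2m$ layers form the set $\Omega_m$. Its tail group is
\[
\Gamma_2:=\bigcap_m\overline{\Delta\Omega_m}\supseteq\Gamma ,
\]
and we denote the index of $\Gamma_2$ by $q_2\le q$. The following theorem is also proved in Appendix~\ref{app:further}.

\begin{theorem}[Arbitrary Observables]\label{thm:observables}
\leavevmode
\begin{itemize}
\item[(a)] Let $\cX=\T^N$, let $J\le q_2$ be a positive integer and let $\eps>0$. There is a real trigonometric polynomial $g\ne0$ such that, for every $R$, every QNN $f$ of width $R$ with any Hermitian observable satisfies
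\[
\norm{f-g}_2^2\ge\Big(1-(1+\eps)\frac{4^R}{J}\Big)\norm g_2^2 .
\]
\item[(b)] Let $\cX=\R^N$ and $\Gamma_2\ne\R^N$. Then no nonzero continuous function of compact support is a locally uniform limit of QNNs of fixed width with uniformly bounded observables.
\end{itemize}
\end{theorem}

For sub-generators of dimension $k$, the maximal size of the spectrum found in \cite{HT} is $(k^2-k+1)^n$, where $n$ is the number of sub-generators. An encoding that attains this size at every depth satisfies the first hypothesis of the next theorem. The second hypothesis covers the binary, ternary, Golomb and turnpike encodings, provided that the position of each sub-generator is chosen independently of $L$.

\begin{theorem}[Maximal Spectra Exclude Universality]\label{thm:maximal}
Let $\cX=\T^N$ and assume one of the following.
\begin{itemize}
\item[(a)] $|\Omega_{0,L}|=\prod_{l=1}^L|\Delta\sigma_l|$ for all $L$, and this number tends to infinity.
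\item[(b)] $N=1$, and the layers are tensor products of the gates $e^{-ix\beta^jH}$, $j\ge0$, each used once in any fixed order. Here $\beta\ge2$ is an integer and $\Delta\sigma(H)\subseteq\Z$.
\end{itemize}
Then $q=q_2=\infty$. For all $R$ and $\eps>0$ there is a real trigonometric polynomial $g\ne0$ with
\[
\norm{f-g}_2\ge(1-\eps)\norm g_2
\]
for every QNN $f$ of width $R$, of any depth and with any observable.
\end{theorem}

\begin{proof}
In case (a), every frequency has exactly one representation as a sum of elements of the sets $\Delta\sigma_l$. Two different points of $\Omega_{0,m}$ therefore never differ by an element of $\Delta\Omega_m$. Hence $q_2\ge|\Omega_{0,m}|$ for every $m$. In case (b), for every $j$ we have $\Delta\Omega_m\subseteq\beta^j\Z$ once $m$ is large, so $\Gamma_2=\{0\}$. In both cases, apply Theorem~\ref{thm:observables}(a) with large $J$.
\end{proof}

For these targets, no choice of depth, weights and observable does appreciably better than the zero function.

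\section{Examples}\label{sec:examples}

Let $N=R_0=1$ and $H_l=\beta_lZ/2$. After normalization $\sigma_l=\{0,\beta_l\}$, and $\Omega_m$ consists of the finite sums $\sum_{l>m}s_l\beta_l$ with $s_l\in\{-1,0,1\}$.

\paragraph{Binary weights and their neighbours.}
The weights $2^{l-1}$ have $\Gamma=\{0\}$. Their failure is due to the bounded width alone. Indeed, with $J=2^L$ and a register of $L$ qubits, Lemma~\ref{lem:kickback} prepares $\phi(x)=J^{-1/2}\sum_{j=0}^{J-1}e^{-ijx}|j\rangle$. For $|g|\le1$, the observable $J\int g(y)\phi(y)\phi(y)^\dagger dy$ has norm at most one, and its expectation is a Fej\'er mean of $g$.

For $\beta_l=2^{l-1}+1$ we have
\[
\beta_{L+1}-\sum_{l=m+1}^L\beta_l=2^m+1-(L-m),
\]
which equals $1$ at $L=m+2^m$. Thus $\Gamma=\Z$, and two qubits are universal. For $\beta_l=2^l-1$ the same difference is $2^{m+1}-1+(L-m)$. All nonzero elements of $\Omega_m$ then have modulus at least $2^{m+1}-1$, so $\Gamma=\{0\}$. Here no fixed width is universal, although every tail has greatest common divisor one.

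\paragraph{Every index occurs.}
For $q-1$ weights equal to $1$, followed by $q,q,q,\ldots$, we have $\Gamma=q\Z$ and $\Lambda_{0,q-1}=\{0,\ldots,q-1\}$. Hence $\lceil\log_2q\rceil\le R_{\min}\le\lceil\log_2q\rceil+2$. All these encodings have the same total spectrum $\Omega_0=\Z$.

\paragraph{Repairing the ternary encoding.}
Insert infinitely many weights $1$ into $1,3,9,\ldots$, as rarely as desired. Then $\Gamma=\Z$, and two qubits are universal. If $n(L)$ of the first $L$ weights are inserted ones, the spectrum still contains all integers of modulus at most $(3^{L-n(L)}-1)/2$. The factor lost against the maximum in \cite{HT} can thus be made to grow arbitrarily slowly.

\paragraph{Power laws.}
Let $\beta_l=l^s$. If $s<-1$, the weights are summable and $\Gamma=\{0\}$. Otherwise we use Prouhet's signs. Let $\tau$ be the shift $n\mapsto n+1$ and put
\[
b_n:=\prod_{i=0}^{r-1}\big(\tau^{2^i}-1\big)\,n^s .
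\]
This is a sum of $2^r$ consecutive weights with signs $\pm1$. Repeated use of the mean value theorem gives
\[
b_n=2^{r(r-1)/2}\,s(s-1)\cdots(s-r+1)\,y_n^{s-r}\qquad\text{for some }y_n\in[n,n+2^r].
\]
If $s\ge-1$ and $s\notin\N_0$, take $r=\lfloor s\rfloor+1$. Along the disjoint blocks $n\in2^r\N$, the numbers $b_n$ tend to zero and $\sum|b_n|=\infty$. Every tail spectrum is therefore dense in $\R$. If $s\in\N$, take $r=s$. Then $b_n$ is a positive integer $c$ independent of $n$, so $c\in\Gamma$. Since $(1+cn)^s\equiv1\pmod c$, Lemma~\ref{lem:group}(a) gives $1\in\Omega_m$ for all $m$, and $\Gamma=\Z$.

\section{Conclusion and Outlook}

We have characterized the fixed encodings for which QNNs of bounded width with a fixed observable are universal, on $\R^N$ and on the torus. The index of the tail group determines the required number of qubits up to the size of one encoding layer and one further qubit. A narrow circuit must be able to generate the same frequencies, at least approximately, again and again from later layers. A spectrum of maximal size generates each frequency only once, so the two design goals are incompatible.

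Several questions remain. If the output may be rescaled, Theorem~\ref{thm:observables} gives no obstruction for encodings with $q=\infty$ and $q_2=1$, such as $\beta_l=2^l-1$, and we do not have a complete criterion in that model. For real frequencies, our necessary condition concerns approximation on all compact sets and does not settle universality on one prescribed interval. We have also not treated an order of the layers that changes with the depth or the target. Finally, the results give no bounds on depth, gate count or training time. It would be interesting to relate approximation rates to the lengths of the blocks from which elements of $\Gamma$ can be generated.

\appendix

\section{Proof of the Uncertainty Principle}\label{app:uncertainty}

The proof has an algebraic and an analytic step. The first shows that the Fourier transform of $\sum_a\phi_av_a$ is confined, on every translate of a suitable window, to one of finitely many small subspaces.

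\begin{lemma}[Windows]\label{lem:window}
Let $Q\subseteq\hX$ be finite, let $\Sigma$ be $J$-sparse and let $\eps>0$. There are a finite nonempty set $F\subseteq\hX$ and a map $w$ on $\hX$ with finitely many values that have the following property. For all $\phi_1,\ldots,\phi_n\in\cT(Q)$ there are subspaces $C_w\subseteq\C^F$, one for each value of $w$, with
\[
\dim C_w\le(1+\eps)\frac nJ|F| ,
\]
such that every $\eta=\sum_{a=1}^n\phi_av_a$ with $v_a\in L^2_\Sigma$ satisfies
\[
\big(\hat\eta(\xi+\gamma)\big)_{\gamma\in F}\in C_{w(\xi)}\qquad\text{for almost all }\xi\in\hX .
\]
\end{lemma}

\begin{proof}
Let $\Sigma+t_1,\ldots,\Sigma+t_J$ be disjoint. The subgroup generated by $Q$ and the $t_j$ is finitely generated and torsion-free, hence isomorphic to some $\Z^r$. A large box $F$ in this group satisfies
\[
|F-Q+\{t_1,\ldots,t_J\}|\le(1+\eps)|F| .
\]
Define
\[
w(\xi):=\{\mu\in F-Q\mid\xi+\mu\in\Sigma\}.
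\]
This map takes finitely many values. The sets $w(\xi)+t_j$ are pairwise disjoint, so $J|w(\xi)|\le(1+\eps)|F|$. Write $\phi_a=\sum_{s\in Q}c_{a,s}e^{is\cdot x}$ and put $c_{a,s}:=0$ for $s\notin Q$. For almost all $\xi$ and all $\gamma\in F$,
\[
\hat\eta(\xi+\gamma)=\sum_{a=1}^n\sum_{s\in Q}c_{a,s}\,\hat v_a(\xi+\gamma-s)
=\sum_{a=1}^n\sum_{\mu\in w(\xi)}c_{a,\gamma-\mu}\,\hat v_a(\xi+\mu).
\]
We can thus take for $C_w$ the span of the $n|w|$ vectors $(c_{a,\gamma-\mu})_{\gamma\in F}$ with $1\le a\le n$ and $\mu\in w$.
\end{proof}

In the second step we cannot simply pass to a weak limit, since the Fourier mass of a sequence of QNNs may spread out and escape to infinity. We first recentre at a suitable frequency. This selection by averaging is similar to the choice of good intervals in Kovrijkine's proof of the Logvinenko--Sereda theorem \cite{Kov}. We also use standard facts on compactly supported distributions on $\R^N$ \cite[Chapters~4 and~7]{Hor}. Their Fourier transforms are entire functions, the transform of a convolution is the product of the transforms, and the support of a convolution lies in the sum of the supports.

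\begin{lemma}[Finitely Many Annihilators]\label{lem:filters}
Let $F\subseteq\hX$ be finite, $b\in\N$ and $E=E_\delta$. If $\cX=\T^N$, assume $b\delta<\pi$. For every $\eps>0$ there is a constant $C$ with the following property. If $r_1,\ldots,r_b\in\cT(-F)$ are normalized and $\eta\in L^2(\cX)$ satisfies
\begin{align}\label{eq:product}
\prod_{j=1}^b\widehat{r_j\eta}(\xi)=0\qquad\text{for almost all }\xi\in\hX,
\end{align}
then
\begin{align}\label{eq:filterbound}
\norm{r_1\cdots r_b\,\eta}^2_{L^2(E)}\le\eps\norm\eta^2_{L^2(E)}+C\norm\eta^2_{L^2(\cX\setminus E)} .
\end{align}
\end{lemma}

\begin{proof}
Suppose that this fails for some $\eps$. For every $k\in\N$ there are then $r_{1,k},\ldots,r_{b,k}$ and $\eta_k$ that satisfy the hypotheses and
\[
\norm{\Pi_ku_k}_2^2>\eps\norm{u_k}_2^2+k\norm{e_k}_2^2,
\]
where $\Pi_k:=\prod_jr_{j,k}$, $u_k:=\mathbf 1_E\eta_k$ and $e_k:=\eta_k-u_k$.

\emph{Recentring.} Let $\kappa$ be the probability density on $\hX$ proportional to $(1+|\zeta|^2)^{-(N+1)/2}$. By the theorems of Plancherel and Fubini, the last inequality says that
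\begin{align}\label{eq:goodpoint}
|\widehat{\Pi_ku_k}(\xi)|^2>\int_{\hX}\Big(\eps|\hat u_k(\xi+\zeta)|^2+k|\hat e_k(\xi+\zeta)|^2\Big)\kappa(\zeta)\,d\zeta
\end{align}
holds after integrating both sides over $\xi$. So \eqref{eq:goodpoint} holds at some point $\xi=\xi_k$. Condition \eqref{eq:product} is preserved if we multiply $\eta_k$ by $e^{-i\xi_k\cdot x}$ and by a constant. We may therefore assume that
\begin{align}\label{eq:normalized}
\widehat{\Pi_ku_k}(0)=1,\qquad
\int|\hat u_k|^2\kappa\le\frac1\eps,\qquad
\int|\hat e_k|^2\kappa\le\frac1k .
\end{align}

\emph{Passing to the limit.} By \eqref{eq:normalized}, the $u_k$ are bounded in the Sobolev space $H^{-(N+1)/2}(\cX)$. Along a subsequence, they converge weakly to a distribution $u$ supported in $E$. Testing against $e^{-i\xi\cdot x}$ times a smooth cutoff that equals $1$ near $E$ gives $\hat u_k(\xi)\to\hat u(\xi)$ for every $\xi\in\hX$. Along a further subsequence, $\hat e_k\to0$ almost everywhere, and the coefficients of each $r_{j,k}$ converge to those of a normalized $r_j$.

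The function $\widehat{r_{j,k}\eta_k}$ is a linear combination of the translates of $\hat u_k+\hat e_k$ by the finitely many points of $F$. It therefore converges to $\widehat{r_ju}$ almost everywhere. In the same way $\widehat{\Pi_ku_k}(0)\to\widehat{\Pi u}(0)$, where $\Pi:=\prod_jr_j$. We obtain
\begin{align}\label{eq:limit}
\widehat{\Pi u}(0)=1,\qquad\prod_{j=1}^b\widehat{r_ju}=0\quad\text{almost everywhere on }\hX .
\end{align}

\emph{Absence of zero divisors.} Regard the $r_ju$ as distributions on $\R^N$ supported in $[-\delta,\delta]^N$, and form their convolution $T:=(r_1u)*\cdots*(r_bu)$. If $\cX=\R^N$, then \eqref{eq:limit} gives $T=0$. If $\cX=\T^N$, it gives $\hat T=0$ on $\Z^N$, so the periodization of $T$ vanishes. The support of $T$ lies in $[-b\delta,b\delta]^N\subseteq(-\pi,\pi)^N$, and hence $T=0$ in this case too.

The product of the entire functions $\widehat{r_ju}$ is thus identically zero, so one of them is zero. Then $r_ju=0$ for some $j$, and $\Pi u=0$. This contradicts \eqref{eq:limit}.
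\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncertainty}]
Apply Lemma~\ref{lem:window} with $J=d+1$ and $\eps=1/(2d)$. Let $b$ be the number of values of $w$, which depends only on $Q$, $\Sigma$ and $d$. On the torus we require $\delta<\pi/b$.

For $n=d$, all subspaces $C_w$ are proper subspaces of $\C^F$. For each $k$ and each value $w$, choose a unit vector $(c_\gamma)_{\gamma\in F}$ such that $\sum_\gamma c_\gamma y_\gamma=0$ for all $y$ in the subspace $C_w$ that belongs to $\phi_{k,1},\ldots,\phi_{k,d}$. Put
\[
r_{w,k}(x):=\sum_{\gamma\in F}c_\gamma e^{-i\gamma\cdot x},\qquad\Pi_k:=\prod_wr_{w,k}.
\]
Every component $\eta$ of $\eta_k$ satisfies $\widehat{r_{w,k}\eta}(\xi)=0$ for almost all $\xi$ with $w(\xi)=w$. So \eqref{eq:product} holds, with the same polynomials for all components. Summing \eqref{eq:filterbound} over the components gives, for every $\eps'>0$,
\[
\limsup_k\norm{\Pi_k\eta_k}_{L^2(E)}^2\le\eps'\sup_k\norm{\eta_k}_{L^2(E)}^2 .
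\]
Hence $\norm{\Pi_k\eta_k}_{L^2(E)}\to0$.

Every subsequence has a further subsequence along which all $r_{w,k}$ converge to normalized limits. Then $\Pi_k$ converges uniformly to a product $\Pi$ of nonzero real-analytic functions, whose zero set has measure zero. For $c>0$ and large $k$ we have $|\Pi_k|\ge c/2$ wherever $|\Pi|\ge c$. Along this subsequence,
\[
\limsup_k\norm{\eta_k}_{L^2(E)}^2\le\sup_k\norm{\eta_k}_\infty^2\cdot\operatorname{vol}\{x\in E\mid|\Pi(x)|<c\}.
\]
Letting $c\to0$ completes the proof.
\end{proof}

\section{Proofs for Bottlenecks and Arbitrary Observables}\label{app:further}

\begin{proof}[Proof of Theorem~\ref{thm:bottleneck}]
Choose $Q$, $\Sigma$, $\chi$ and $E=E_\delta$ as in the proof of Theorem~\ref{thm:localize}. Consider one circuit. Decompose all operations before the cut into Kraus operators. This gives finitely many unnormalized states $\phi_\alpha(x)\in\C^d$ with entries in $\cT(Q)$ and $\sum_\alpha\norm{\phi_\alpha(x)}^2=1$, where $\alpha$ determines the classical message. Dilate the channels after the cut to isometries and apply $((\Id-M)/2)^{1/2}$ at the end. We obtain
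\[
\frac{1-f(x)}2=\sum_\alpha\norm{V_\alpha(x)\phi_\alpha(x)}^2
\]
with contractions $V_\alpha(x)$ whose entries lie in $\cT(-\Lambda_m)$.

Let $p_\alpha$ be the sum of the squared norms of the coefficients of $\phi_\alpha$. This is the constant term of $\norm{\phi_\alpha(x)}^2$, so $\sum_\alpha p_\alpha=1$. Discard the indices with $p_\alpha=0$ and put $\eta_\alpha:=\chi V_\alpha\phi_\alpha/\sqrt{p_\alpha}$. By the Cauchy--Schwarz inequality, $\norm{\eta_\alpha}_\infty^2\le|Q|$. Moreover,
\[
\sum_\alpha p_\alpha\norm{\eta_\alpha(x)}^2=|\chi(x)|^2\,\frac{1-f(x)}2 .
\]

Now let $f_k\to g$ with $g=1$ outside $E$, and suppose that $a:=\int_E|\chi|^2(1-g)/2$ is positive. The integral of $|\chi|^2(1-f_k)/2$ over $E$ tends to $a$. Its integral over $\cX\setminus E$ is at most $\eps_k^2$ for some positive $\eps_k\to0$. By averaging over $\alpha$, for all large $k$ the $k$-th circuit has an index $\alpha$ with
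\[
\norm{\eta_\alpha}^2_{L^2(E)}-\eps_k^{-1}\norm{\eta_\alpha}^2_{L^2(\cX\setminus E)}\ge\frac a2 .
\]
For these functions, $\norm{\eta_\alpha}^2_{L^2(E)}\ge a/2$ and $\norm{\eta_\alpha}^2_{L^2(\cX\setminus E)}\le\eps_k|Q|\operatorname{vol}E$. This contradicts Theorem~\ref{thm:uncertainty}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:observables}]
By \eqref{eq:cut}, for every $m$,
\begin{align}\label{eq:rank}
f=\sum_{a,a'=1}^{2^R}\overline{\phi_a}\,\phi_{a'}\cdot(V^\dagger MV)_{aa'} .
\end{align}
This is a sum of $4^R$ products. The first factors lie in $\cT(Q)$ with $Q:=\Omega_{0,m}$, and the second factors lie in $\cT(\Omega_m)$. Lemma~\ref{lem:group}(c) for the doubled encoding shows that, for any integer $J\le q_2$, the set $\Omega_m+B_\rho$ is $J$-sparse for suitable $m$ and $\rho$.

(a) Apply Lemma~\ref{lem:window} to $Q$ and $\Sigma=\Omega_m$. The map $w$ takes some value $w_0$ at infinitely many points of $\Z^N$. Among these choose points $\xi_\gamma$, indexed by $\gamma\in F$, with norms growing so quickly that the $2|F|$ sets $\pm(\xi_\gamma+F)$ are pairwise disjoint. Define
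\[
g(x):=2\sum_{\gamma\in F}\cos\big((\xi_\gamma+\gamma)\cdot x\big),\qquad\text{so that}\quad\norm g_2^2=2|F| .
\]
For a QNN $f$, consider the matrix $G:=\big(\hat f(\xi_\gamma+\gamma')\big)_{\gamma,\gamma'\in F}$. By \eqref{eq:rank}, all its rows lie in the same subspace $C_{w_0}$, and hence
\[
\operatorname{rank}G\le(1+\eps)\frac{4^R}J|F| .
\]
The corresponding matrix for $g$ is the identity. Evaluating $G-\Id$ on an orthonormal basis of $\ker G$ shows that its squared Frobenius norm is at least $|F|-\operatorname{rank}G$. Since $f-g$ is real, the windows $-(\xi_\gamma+F)$ contribute the same amount to Parseval's identity. Therefore
\[
\norm{f-g}_2^2\ge2\big(|F|-\operatorname{rank}G\big)\ge\Big(1-(1+\eps)\frac{4^R}J\Big)\norm g_2^2 .
\]

(b) Here $q_2=\infty$, so we may take $J=4^R+1$ and $\Sigma=\Omega_m+B_\rho$. Let $\chi$ be as in the proof of Theorem~\ref{thm:localize}. Suppose that $f_k\to g$ locally uniformly, with uniformly bounded observables, and that $g$ vanishes outside $E_\delta$. The functions $\chi f_k$ are uniformly bounded and converge to $\chi g$ in $L^2(\R^N)$. By \eqref{eq:rank}, they satisfy the hypotheses of Theorem~\ref{thm:uncertainty} with $4^R$ in place of $d$. Hence $\chi g=0$, and so $g=0$.
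\end{proof}

\end{document}
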